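# Flow transition and nonuniversal avalanche queues at the open edge of a directed sandpile

Claude

*Autonomous unpublished manuscript*

**Abstract.** By rigorous methods we study the conservative two-dimensional Dhar-Ramaswamy sandpile with one open side, driven at rate $r$ at distance $d$ from that side. Successive avalanches are not assumed to be independent. Put $a=2rd/\pi$. When the grains fall uniformly along a column of the pile, the stationary distribution of busy periods has a limit as the depth $L\to\infty$. In this limit continuous flow has positive probability exactly when $r>r_c=\pi/(2d)$. Below $r_c$ the integrated distribution decays as $t^{-(1-a)}$, with an exponent that is exactly linear in the driving rate. The mean busy period is $L^{a+o(1)}$, so the lower bound given by independent avalanches has the correct exponent. When all grains fall on the top site of the column, this bound still holds and the mean still grows at most as a power of $L$. The independent value of the exponent is then correct to first order for small $a$, but too small by a constant factor for large $a$.

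## I. Introduction

Sandpile automata are usually studied with separated time scales, a grain being added only when the previous avalanche has ended. In this limit the directed sandpile of Dhar and Ramaswamy [1] is exactly solvable. Its stationary heights are independent, and an avalanche survives $t$ steps with probability of order $t^{-1/2}$. At a finite driving rate $r$ the elementary avalanches overlap in time. One then observes their unions, the busy periods of the pile.

Tadić and Priezzhev [2] described the driven pile as a queue with infinitely many servers. They drove the top row of a cylinder and treated the elementary avalanches as independent, which makes the probability of an idle pile a product over avalanches. This product gave them a lower bound on the mean busy period. On the infinite conservative lattice it also gave a stretched-exponential upper bound on the distribution of finite busy periods, and continuous flow at every $r>0$. Their simulations with dissipative defects showed exponents that vary about linearly with $r$ below a finite cutoff. Rate-dependent exponents are also seen in recent simulations of other sandpiles [3].

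White and Dahmen [4] explained when the overlap of independent avalanches gives asymptotic exponents that are linear in the rate. This happens in the marginal case of a survival probability proportional to $1/t$, which is also the borderline case in the random covering of a line [5]. Avalanches in a sandpile are not independent, however. Rajesh [6] showed that two Dhar-Ramaswamy avalanches started at neighboring sites both survive with probability of order $t^{-3/2}$, rather than $t^{-1}$. In a marginal problem such correlations can change the exponents. Continuously varying exponents are known for a directed pile with dissipation near its surface [7], but at zero driving rate.

In this work we construct an example that shows how far the conclusions of Ref. [2] extend. We replace the periodic boundary by an open edge and drop the grains near it. A single avalanche is then a critical cluster of directed compact percolation at a dry wall [8], and its survival probability is marginal.

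The sites are $(k,x)$, with row $0\le k<L$, position $x\ge1$ and $x\equiv k+d \pmod 2$, where $d\ge1$ is a fixed integer. A toppling moves two grains from $(k,x)$, one to each of $(k+1,x\pm1)$. Grains sent to $x=0$ or to row $L$ are lost. There are no defects. We consider two ways of driving.

* *Side driving.* The depth $L$ is even and $r>0$. At each step, each of the $L/2$ sites of the column $x=d$ independently receives a grain with probability $q=2r/L<1$.
* *Top driving.* At each step, the site $(0,d)$ independently receives a grain with probability $r\in(0,1)$.

In one step every site collects the grains dropped on it and those sent in the previous step, and topples as often as it can. A step is *idle* if nothing topples. The stationary state is the one obtained from independent heights 0 and 1 with equal probabilities. We call such heights *uniform*.

Let $U_L$ be the stationary probability of an idle step. Let $B$ be the time from an idle step to the next one, and $P_L$ its stationary distribution. A combined avalanche of duration $t$ has $B=t+1$, and we refer to $B$ as the busy period. Its mean is $\langle B\rangle=1/U_L$. The control parameter is
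$$a=2rd/\pi .$$

**Theorem 1.** *Under side driving, with $r$ and $d$ fixed and $L\to\infty$, the following hold.*

*(i) $\langle B\rangle=L^{a+o(1)}$.*

*(ii) For $0<\alpha<\max(1,a)$,*
$$P_L(B>L^\alpha)=L^{\Phi(\alpha)+o(1)},\qquad \Phi(\alpha)=-\alpha\max(1-a,0).$$

*(iii) The limit $\bar F(t)=\lim_L P_L(B>t)$ exists for every $t$. For a constant $K=K(r,d)>0$, as $t\to\infty$,*
$$\bar F(t)\sim\frac{\sin\pi a}{\pi K}\,t^{a-1}\quad(a<1),\qquad \bar F(t)\sim\frac1{K\ln t}\quad(a=1).$$
*For $a>1$, $\bar F(t)$ tends to a positive probability of continuous flow $F(\infty)$.*

Thus the critical rate is $r_c=\pi/(2d)$, for example $\pi/6$ when $d=3$. Below it the duration exponent, defined by $\bar F(t)\propto t^{1-\tau_t}$, is
$$\tau_t=2-r/r_c .$$
Neither flow at all rates nor the stretched-exponential bound extends to this geometry. The form of these laws is the one expected from Refs. [4,5]. Our contribution is to prove them for the sandpile itself, where conditioning on an idle step is conditioning on a rare event. The second theorem shows that independence can give a wrong exponent on the same lattice.

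**Theorem 2.** *Under top driving, let $\theta_-$ and $\theta_+$ be the lower and upper limits of $\ln\langle B\rangle/\ln L$ as $L\to\infty$.*

*(i) There is an absolute constant $\kappa>1$ such that*
$$\max\{a,\kappa(a-1)\}\le\theta_-\le\theta_+<\infty .$$

*(ii) As $a\to0$, $\theta_+\le a+O(a^{3/2})$. For $a\le0.3$, $P_L(B>L)\to0$.*

*(iii) For $a>1$, the infinitely deep pile started from uniform heights almost surely has only finitely many idle steps.*

Section II derives the exact properties of the pile and two general bounds. Theorem 1 is proved in Sec. III and Theorem 2 in Sec. IV. Section V discusses what remains open.

## II. Queues of avalanches near an open edge

Positive constants $c,C$ may depend on $r$ and $d$ and may change from line to line. We often use the Harris inequality [9]: two increasing, or two decreasing, functions of independent two-valued variables are nonnegatively correlated.

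### A. Exact properties

Add a batch of grains $g$ to a stable configuration $h$, and let it relax to $h'$. The numbers of topplings $u=u[g,h]$ satisfy
$$u(k,x)=\Big\lfloor \tfrac12\big[h(k,x)+g(k,x)+u(k-1,x-1)+u(k-1,x+1)\big]\Big\rfloor, \tag{1}$$
with $u=0$ outside the lattice. Three properties follow.

(a) The function $u$ is increasing in $g$ and $h$. Adding batches one after another gives the same total topplings as adding them together.

(b) A site that receives $m$ grains has $h+m=2u+h'$, or equivalently $(1-h')+m=2u+(1-h)$. By induction on the row, $g$ therefore takes $1-h'$ to $1-h$, and
$$u[g,h]=u[g,1-h']. \tag{2}$$
This is a directed form of the inverse avalanches of Ref. [10]. It shows that $h\mapsto h'$ is a bijection, so uniform heights stay uniform. It also shows that, for uniform heights, the joint law of the avalanches of a sequence of batches is unchanged when their order is reversed.

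(c) The rows from $k$ downward form a pile whose input is determined by the added grains and the rows above. Hence, given all added grains and the initial heights above row $k$, the heights from row $k$ downward are uniform before each avalanche.

To apply this at a finite rate, give a grain dropped in row $k$ at time $\tau$ the *label* $k-\tau$. At time $\tau'$, row $k'$ is visited only by the activity with label $k'-\tau'$. The dynamics is therefore equivalent to relaxing the grains one at a time in order of decreasing label, with ties broken by row. In particular, a pile started from uniform heights is stationary after $L$ steps.

Let $T$ be the number of rows toppled by the elementary avalanche of a grain. Then
$$\text{step }\tau\text{ is idle}\iff\text{every grain dropped at a time }\tau-s,\ s\ge0,\text{ has }T\le s. \tag{3}$$

Let $Z(t)$ be the probability that at least one of $t$ consecutive steps is idle. Decomposing according to the last idle step gives
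$$Z(t)=U_L\sum_{s=0}^{t-1}P_L(B>s). \tag{4}$$
Long runs without new grains occur almost surely, so $Z(t)\to1$. This gives Kac's formula $\langle B\rangle=1/U_L$.

### B. Elementary avalanches

In each row an elementary avalanche topples an interval of sites, once each. Let $x_-$ and $x_+$ be the positions next to the two ends of this interval. These are the positions in the following row to which exactly one grain is sent. They perform independent simple random walks until they meet, except that $x_-$ is reflected at 0.

Write $x_-=|\xi|$, where $\xi$ is a free walk, and put $X=(x_++\xi)/2$ and $Y=(x_+-\xi)/2$. Then $(X,Y)$ is a simple random walk on $\mathbb Z^2$, and the avalanche lasts while $X,Y>0$. The product $XY$ equals $D$, the sum of the positions of the toppled sites in the row.

By the reflection principle, a one-dimensional walk from $X$ stays positive for $j$ steps with probability equal to the sum of the $X$ central terms of the symmetric binomial distribution of order $j$. This is at most $X\sqrt{2/(\pi j)}$, and for fixed $X$ it equals that value times $1+O(1/j)$. We condition on the number of steps made by each coordinate and average. With an absolute constant in the error term,
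$$\Pr(\text{the avalanche survives }s\text{ more rows})\le\frac{4D}{\pi s}\big[1+O(1/s)\big]. \tag{5}$$

A grain dropped on the column $x=d$ topples its site with probability $1/2$, and the walk then starts from $(d,1)$. As long as the bottom is not reached,
$$p_s:=\Pr(T>s)=\frac{2d}{\pi s}+O(s^{-2}). \tag{6}$$
Thus $rp_s\sim a/s$. The same decomposition shows that, given survival, $(X,Y)/\sqrt s$ converges to a pair of independent Rayleigh variables whose law does not depend on $d$.

We also need a bound on the width. By the Burkholder-Davis-Gundy inequality, the largest displacement of $x_+$ during the first $y^2$ rows has fourth moment at most $C\langle\min(T,y^2)^2\rangle\le Cy^2$. Together with $p_{y^2}\le C/y^2$, this gives
$$\Pr(\text{the avalanche topples a site with }x\ge y)\le C/y^2. \tag{7}$$

Finally, let $G_j(x,y)$ be the $j$-step transition probability of the simple random walk killed at 0. Averaging Eq. (1) shows that a grain dropped at $(k,d)$ topples $(k+j,y)$ with probability $G_j(d,y)/2$. Recall that $\sum_jG_j(d,y)\le2d$.

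### C. Two bounds for the idle probability

Stop the driving after step 0. A grain of *age* $s$, dropped at time $-s$ in row $k$, has label $k+s$. Step 0 is idle exactly when no grain topples the row given by its label. The grains with labels at least $L$ come first and leave uniform heights. By (b), we may add the others in order of *increasing* label.

Let $E_k$ be the event that the grains with labels at most $k$, added to uniform heights, do not topple row $k$. These grains lie in rows at most $k$, so on $E_k$ they topple no deeper row either. Hence
$$U_L=\Pr(E_0\cap E_1\cap\dots\cap E_{L-1}). \tag{8}$$
Each $E_k$ is decreasing in the heights and the grains, and depends only on rows $0,\dots,k$.

**Lemma 1.** *Let $\ell_1\le\dots\le\ell_m$, and let the batch $g_i$ lie in rows at most $\ell_i$. Add the batches in this order to uniform heights. The probability that no $g_i$ topples its row $\ell_i$ is at most the product of the corresponding probabilities for the batches taken alone.*

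*Proof.* Let $h'$ be the uniform configuration left by $g_1$. By Eq. (2), the condition on $g_1$ is increasing in $h'$. The remaining conditions say that $u[g_2+\dots+g_i,h']$ vanishes in row $\ell_i$ for every $i\ge2$. This event is decreasing in $h'$. Apply the Harris inequality and induction. ∎

The proof does not use the edge, so the product formula of Ref. [2] is an upper bound on the cylinder as well. In our geometry we apply the lemma to single grains and average over the driving. For top driving this gives $\prod_{s<L}(1-rp_s)$. For side driving it gives at most $\exp[-r\sum_{s<L}(1-s/L)p_s]$. In both cases
$$U_L\le CL^{-a}. \tag{9}$$

For bounds in the opposite direction, we need all large avalanches to stop with positive probability even when their mean number exceeds one.

**Lemma 2.** *There is $c>0$ with the following properties.*

*(i) Under side driving, $\Pr(E_k)\ge c$ for all large $L$ and all $k<L$.*

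*(ii) Under top driving, for all large $k$, the grains of age less than $2k$, added to uniform heights, fail to topple row $k$ with probability at least $c$.*

*Proof.* In case (i) put $n=L$ and $m=k-\lceil\delta L\rceil$. Row $k-j$ receives on average at most $q(j+1)\le2r$ of the grains in question. By Eq. (6), the grains below row $m$ start on average at most $C\delta$ avalanches that reach row $k$. Fix $\delta$ so that this is at most $1/4$. If $m<0$ we are done. Otherwise $\langle u(m,x)\rangle\le r\sum_jG_j(d,x)\le C$ for all $x$.

In case (ii) put $n=k$, $\delta=1/2$ and $m=\lfloor k/2\rfloor$. No grain is dropped below row $m$, and $\langle u(m,x)\rangle\le2rkp_m\le C$. In both cases the mean number of grains is at most $Cn$.

Let $w=\lceil\sqrt{\epsilon n}\rceil$, and let $S$ be the decreasing event that $u(m,x)=0$ for all $x>2w$. By the Harris inequality, $\langle u(m,x)\mid S\rangle\le C$. Feed the topplings of row $m$ one at a time to the pile below it. By Eq. (5), given $S$, on average at most $Cw^2/(\delta n)$ of the resulting avalanches reach row $k$. Fix $\epsilon$ so that this is at most $1/4$. Given $S$, row $k$ then fails to topple with probability at least $1/2$. It remains to bound $\Pr(S)$ from below.

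Let $R$ be the decreasing event that $u\le M$ at all sites with $x\ge w$, and $u=0$ at all sites with $x\ge M\sqrt n$. By Eq. (7) and Markov's inequality, $\Pr(R)\ge1/2$ for a large fixed integer $M$.

Let $v$ solve Eq. (1), without added grains, in the region $x>w$ between rows $m-n$ and $m$. Its boundary value at $x=w$ is $M$. In row $m-n$ it equals $M$ for $x<M\sqrt n$ and 0 beyond. Rows of negative index, if needed, are given uniform heights and $u=0$. For large $n$ we have $w>d$, so $u\le v$ on $R$.

Let $R'$ be the decreasing event that $v(m,x)=0$ for all $x>2w$. Then
$$\Pr(S)\ge\Pr(R\cap R')\ge\tfrac12\Pr(R').$$
To estimate $\Pr(R')$, start $M$ paths in row $m-n+1$, at the sites nearest to $(M+i)\sqrt n$, $i=1,\dots,M$. A path steps down and to the right from a site of height 1, and down and to the left from a site of height 0. While the paths are apart they are independent simple random walks.

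If the paths stay apart and to the right of $w$, define $\bar v(j,x)$ as the number of paths that cross row $j+1$ to the right of $x$. This function solves Eq. (1) and dominates the initial and boundary values of $v$, so $v\le\bar v$. By Donsker's theorem, the probability that the paths behave in this way and end to the left of $2w$ is bounded below. On that event $R'$ holds. ∎

## III. Nonuniversality under side driving

### A. Bounds for the mean busy period

By Eq. (9), Theorem 1(i) requires only a lower bound on $U_L$. Fix $\Lambda>0$ and divide the rows into blocks of length $b=\lfloor\Lambda L/\ln L\rfloor$, the last one possibly shorter. By Eq. (8) and the Harris inequality, $U_L$ is at least the product over blocks of the probability that all events $E_k$ of the block occur.

Consider the block that starts in row $k_0$. Put $Q_k=\Pr(E_{k_0}\cap\dots\cap E_k)$, and $Q_k=1$ for $k<k_0$. On $E_{k-1}$, the event $E_k$ fails only if a grain of label $k$, lying in some row $k-s$, has $T>s$. By (c), this has probability $qp_s$ and is independent of the events $E_j$ with $j<k-s$. For $k>k_0$ we get
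$$Q_{k-1}-Q_k\le q\sum_{\substack{0\le s\le k\\ k-s\ \mathrm{even}}}p_s\,Q_{k-s-1}\le\eta,\qquad \eta=\frac{a\ln L+C}{L}. \tag{10}$$

Let $s_0=\lfloor L/\ln^2L\rfloor$. In the first $s_0$ rows of the block, $Q_k$ decreases by at most $s_0\eta=o(1)$. In later rows, Eq. (10) gives $Q_{k-s-1}\le Q_{k-1}+s_0\eta$ for $s\le s_0$. The terms with $s>s_0$ contribute at most $C\ln\ln L/L$. Since $s_0\eta^2\le C/L$,
$$Q_k\ge(1-\eta)Q_{k-1}-C\frac{\ln\ln L}{L}.$$
The last terms sum to $o(1)$ over the block, and $Q_{k_0}\ge c$ by Lemma 2. Each block therefore has probability at least $ce^{-a\Lambda}-o(1)$, uniformly in $k_0$.

There are $(1+o(1))\ln L/\Lambda$ blocks, so
$$\liminf_{L\to\infty}\frac{\ln U_L}{\ln L}\ge-a+\frac{\ln c}{\Lambda}.$$
Letting $\Lambda\to\infty$ proves
$$U_L=L^{-a+o(1)}. \tag{11}$$

### B. The spectral function

The event that two different steps are idle does not have the form required by Lemma 1. We use instead the fact that the avalanches start in different rows.

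**Lemma 3.** *Let $m=\lfloor L/\ln^3L\rfloor$. Assign integers $0\le s(\tau)<m$ to some distinct times $\tau$, using no value more than twice, and put $\Sigma=r\sum_\tau p_{s(\tau)}$. Under side driving, the probability that every grain dropped at one of these times has $T\le s(\tau)$ is at most $Ce^{-\Sigma}$.*

*Proof.* Cut the pile into slabs of an even number $b\sim L/\ln^2L$ of rows. A *test* consists of one of the given times $\tau$ and a driven site in the first $b-m$ rows of a slab. The test fails if a grain is dropped there at that time and has $T>s(\tau)$. Its outcome does not depend on deeper slabs.

Condition on the grains and initial heights above a slab. By (c), a test in the slab fails with probability $qp_{s(\tau)}$. These probabilities sum to at least $(b-m)\Sigma/L$.

Consider two distinct tests in rows $k\le k'$, with values $s,s'$. If the first fails, its avalanche has $T>\min(s,k'-k-1)$, and this is decided above row $k'$. By (c) again, both fail with probability at most
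$$q^2\,(p_s+p_{k'-k-1})\,p_{s'},\qquad p_{-1}:=1.$$
The sum over all pairs in the slab is at most $Cq^2(b^2+bm)\ln^2L$. By the Bonferroni inequality, the conditional probability that no test in the slab fails is at most
$$\exp\big[-(b-m)\Sigma/L+C(b\ln L/L)^2\big].$$
Multiply over the $\lfloor L/b\rfloor$ complete slabs. Since $\Sigma\le C\ln L$ and $m/b\le C/\ln L$, the product is at most $Ce^{-\Sigma}$. ∎

We apply the lemma twice, using Eq. (3). First assign the value $s$ to the time $-s$ for $0\le s<m$, and to the time $t-s$ for $0\le s<\min(t,m)$. Uniformly in $t\ge0$,
$$\Pr(\text{steps }0\text{ and }t\text{ are idle})\le L^{-a+o(1)}\min(1+t,L)^{-a}. \tag{12}$$

Next, if one of the steps $-t+1,\dots,0$ is idle, every grain dropped at a time $-s$ with $t\le s<m$ has $T\le s$. Hence $Z(t)\le C(t/m)^a$, a bound that is trivial for $t\ge m$. We also have $Z(t)\le tU_L$. With $\bar a=\min(a,1)$, Eq. (11) now gives $Z(t)/U_L\le t^{\bar a}L^{o(1)}$.

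For the reverse inequality, let $N$ be the number of idle steps among $t$ consecutive ones. Then $\langle N\rangle=tU_L$. For $t\le L^{\max(1,a)}$, Eq. (12) gives $\langle N^2\rangle\le t^{2-\bar a}L^{-a+o(1)}$. Using $Z(t)\ge\langle N\rangle^2/\langle N^2\rangle$ and Eq. (4), we obtain
$$\sum_{s<t}P_L(B>s)=t^{\bar a}L^{o(1)},\qquad 1\le t\le L^{\max(1,a)}. \tag{13}$$

Take $t=\lfloor L^\alpha\rfloor$. The terms of the sum decrease, so $P_L(B>t)\le t^{\bar a-1}L^{o(1)}$. For $t'=\lfloor L^{\alpha+\epsilon}\rfloor$ with $\epsilon$ small, the terms with $t\le s<t'$ sum to $(t')^{\bar a}L^{o(1)}$. Hence $P_L(B>t)\ge(t')^{\bar a-1}L^{o(1)}$. Letting $\epsilon\to0$ proves Theorem 1(ii).

### C. The probability of continuous flow

Conditioning on an idle step biases the heights. We show that new avalanches are unlikely to meet this bias.

If the driving is stopped after step 0, the pile relaxes to uniform heights. When step 0 is idle, it has already relaxed. The conditional law of the heights at an idle step therefore has density at most $1/U_L$ with respect to the uniform law. By Eq. (11), its relative entropy $H$ is $O(\ln L)$.

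Fix $t$. The grains dropped during steps $1,\dots,t$ are independent of the past. Let $J$ be the union of the intervals of rows $[k,k+t)$, where $k$ runs over the rows of these grains. Given the grains, the activity up to time $t$ depends only on the heights in $J$. Each row belongs to $J$ with probability at most $qt^2$.

We now use the argument of Shearer's inequality [11]. By the chain rule, $H=\sum_kH_k$, where $H_k\ge0$ is the mean relative entropy of row $k$ given all rows above it. By convexity, conditioning on fewer rows can only decrease this quantity. The heights in $J$ thus have relative entropy at most $\sum_{k\in J}H_k$, and the mean of this sum is at most $qt^2H$. By Pinsker's inequality, replacing these heights by uniform ones changes $P_L(B>t)$ by $O(t\sqrt{\ln L/L})$.

As $L\to\infty$, the numbers of grains per step become independent Poisson variables of mean $r$. With probability tending to one, the intervals forming $J$ are disjoint and do not reach the bottom. For uniform heights the avalanches are then independent up to time $t$. Thus $P_L(B>t)$ converges to the corresponding probability $\bar F(t)$ for an infinite-server queue with independent service times distributed as in Eq. (6).

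In this queue the idle steps are renewal times. Starting empty, it is idle at step $t$ with probability
$$U(t)=\exp\Big(-r\sum_{s<t}p_s\Big)=Kt^{-a}\,[1+O(1/t)], \tag{14}$$
which defines $K$. With $\hat U(z)=\sum_{t\ge0}U(t)z^t$, the renewal equation [2,12] reads
$$\sum_{t\ge0}\bar F(t)z^t=\frac1{(1-z)\hat U(z)}. \tag{15}$$

As $z\uparrow1$, we have $\hat U(z)\sim K\Gamma(1-a)(1-z)^{a-1}$ for $a<1$, and $\hat U(z)\sim K\ln[1/(1-z)]$ for $a=1$. Karamata's theorem [12] states that a monotone sequence whose generating function is asymptotic to $(1-z)^{-\rho}\mathcal L(1/(1-z))$, with $\rho>0$ and $\mathcal L$ slowly varying, is asymptotic to $t^{\rho-1}\mathcal L(t)/\Gamma(\rho)$. This gives both asymptotic formulas of Theorem 1(iii).

For $a>1$ the sum $\hat U(1)$ is finite, and
$$F(\infty)=\Big[\sum_{t\ge0}\exp\Big(-r\sum_{s<t}p_s\Big)\Big]^{-1}>0. \tag{16}$$
This completes the proof of Theorem 1. By Eq. (14), $F(\infty)\sim(a-1)/K$ as $r\downarrow r_c$, so the flow probability rises linearly from the threshold.

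## IV. Correlated queues under top driving

Under top driving all avalanches start at the same site, and the label of a grain is its age. Equation (9) gives $\theta_-\ge a$.

For the infinite pile started from uniform heights, the argument that led to Eq. (9) shows that step $t$ is idle with probability at most $Ct^{-a}$. For $a>1$ this is summable, and the Borel-Cantelli lemma proves Theorem 2(iii).

The event in Lemma 2(ii) implies $E_j$ for all $k\le j<2k$. Take $k$ to run over the powers of two and apply the Harris inequality in Eq. (8). The finitely many small values of $k$ contribute a positive factor, because $r<1$. Hence $U_L\ge cL^{-C}$ and $\theta_+<\infty$.

### A. Case of small $a$

Fix $\lambda>0$ with $a(1+\lambda)<1$, and put $k_j=\lceil e^{\lambda j}\rceil$. If some $E_k$ with $k_j\le k<k_{j+1}$ fails, then some grain of age $s<k_{j+1}$ has $T>\max(s,k_j)$. The mean number of such grains is
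$$r\sum_{s<k_{j+1}}p_{\max(s,k_j)}\longrightarrow a(1+\lambda)\qquad(j\to\infty).$$
The Harris inequality, applied to these blocks, gives
$$\theta_+\le-\lambda^{-1}\ln[1-a(1+\lambda)]. \tag{17}$$

The choice $\lambda=a^{-1/2}$ gives $\theta_+\le a+O(a^{3/2})$. The choice $\lambda=1$ gives $\theta_+<1$ for $a\le0.3$, and then $P_L(B>L)\le\langle B\rangle/L\to0$. This proves Theorem 2(ii).

### B. Case of large $a$

It remains to show that $\theta_-\ge\kappa(a-1)$. The idea is that deep avalanches tend to exclude one another. At a given mean number, it is then less likely that there are none.

In this subsection all constants are absolute. Add $n$ grains at $(0,d)$ to uniform heights, and let $n\to\infty$ with $d$ fixed. Let $u_i$ describe the topplings of avalanche $i$, and put $u=\sum_iu_i$.

*Pair correlations.* Let $f(k,x)$ vanish at $x=0$ and satisfy $f(k,x)=\frac12[f(k+1,x-1)+f(k+1,x+1)]$ for $x\ge1$. Put
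$$M_i(k)=\sum_xf(k,x)u_i(k,x),\qquad W(k)=\sum_{i\ne j}\langle M_i(k)M_j(k)\rangle .$$
By Eq. (1) and (c), each $M_i$ is a martingale in the row index, and so is their sum. A site with an odd input contributes $f^2/4$ to the variance of the increment. A site with an even input contributes nothing.

Let $N_k(x)$ be the number of avalanches that send exactly one grain to $(k+1,x)$. The total input there has the parity of $N_k(x)$. Comparing the variance of the sum with the sum of the variances gives
$$W(k)-W(k+1)=\frac12\sum_xf(k+1,x)^2\,\big\langle\lfloor N_k(x)/2\rfloor\big\rangle\ge0. \tag{18}$$
Also $u(0,d)=\lfloor(n+h)/2\rfloor$, so $W(0)\le[nf(0,d)/2]^2$. The choice $f(j,x)=G_{k-j}(x,y)$ now gives $\langle u(u-1)\rangle\le\langle u\rangle^2$ at the site $(k,y)$, that is,
$$\operatorname{Var}u(k,y)\le\langle u(k,y)\rangle. \tag{19}$$

*A strict loss.* From now on take $f(k,x)=x$, so that $M_i$ is the quantity $D$ of Eq. (5).

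In every row the profile $u(k,\cdot)$, extended by zero to $x\le0$, first weakly increases and then weakly decreases. This is true in row 0. It is preserved by Eq. (1), because each new value lies between the two values above it.

Consider a row with $\epsilon nd\le k\le2\epsilon nd$. Let $y_j$ be its site nearest to $j\sqrt k$, for $j=1,2,3$. The reflection principle and Stirling's formula give
$$\langle u(k,y_j)\rangle=\frac n2G_k(d,y_j)\sim\sqrt{\frac2\pi}\;je^{-j^2/2}\,\frac{nd}{k}.$$
Let $A$ be the event $u(k,y_1)>u(k,y_2)$. Since $e^{-1/2}>2e^{-2}$, Eq. (19) and Chebyshev's inequality give $\Pr(A^c)\le C\epsilon$.

Let $V$ be the number of avalanches that topple $(k,y_3)$ but not $(k,y_2)$. The Rayleigh limit of Sec. II B gives $\langle V\rangle\ge cnp_k\ge c/\epsilon$. Since $V\le u(k,y_3)$, Eq. (19) gives $\langle V^2\rangle\le C/\epsilon^2$. By the Cauchy-Schwarz inequality,
$$\langle V\,1_A\rangle\ge c/\epsilon-C/\sqrt\epsilon\ge1$$
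for a small absolute $\epsilon<1/4$, which we now fix.

On $A$ the profile is nonincreasing to the right of $y_2$. At each position $x>y_2$ there are then at least as many right boundaries $x_+$ as left boundaries $x_-$. Hence $\lfloor N_k(x)/2\rfloor$ is at least the number of left boundaries at $x$. Every avalanche counted by $V$ has its left boundary in this region.

Equation (18) therefore gives $W(k)-W(k+1)\ge y_2^2/2\ge k$. Summing over the rows considered, we find for large $n$
$$W(nd)\le(1-\gamma)(nd/2)^2,\qquad\gamma=4\epsilon^2. \tag{20}$$

*The probability that all avalanches stop.* Fix a small $\nu>0$ and let $\ell\to\infty$ with $np_\ell\to\nu$. Then $\ell\sim2nd/(\pi\nu)$. Condition on the rows down to $k=nd$, and regard the grains that avalanche $i$ sends out of row $k$ as a batch.

Let $\phi_i$ be the probability that this batch, taken alone, topples row $\ell$. Then $\langle\phi_i\rangle=p_\ell$, and Eq. (5) gives
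$$\phi_i\le[1+o(1)]\,\frac{4M_i(k)}{\pi(\ell-k)}.$$
We apply Lemma 1, the inequality $\prod_i(1-\phi_i)\le1-\sum_i\phi_i+\frac12\sum_{i\ne j}\phi_i\phi_j$, and Eq. (20). The result is
$$\Pr(\text{row }\ell\text{ does not topple})\le1-\nu+\frac{(1-\gamma)\nu^2}{2(1-\pi\nu/2)^2}+o(1).$$
For a small absolute $\nu<1/2$, the constant on the right is strictly less than $e^{-\nu}$. We write it as $e^{-\kappa\nu}$, with $\kappa>1$.

*Conclusion.* We may assume $a>1$. Define $\beta$ by $a(1-1/\beta)=\nu$. Let batch $j$ consist of the grains with ages in $[\beta^j,\beta^{j+1})$, and put $\ell_j=\lceil\beta^{j+1}\rceil$. If step 0 is idle, no batch topples its row $\ell_j$.

By the law of large numbers, the size $n_j$ of batch $j$ satisfies $n_jp_{\ell_j}\to\nu$ in probability. The sizes are independent, so Lemma 1 gives
$$U_L\le\prod_{j:\ \ell_j<L}\big(e^{-\kappa\nu}+\epsilon_j\big),\qquad\epsilon_j\to0 .$$
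Since $\ln\beta\le\nu/(a-\nu)$, we conclude that
$$\theta_-\ge\frac{\kappa\nu}{\ln\beta}\ge\kappa(a-\nu)\ge\kappa(a-1).$$
This completes the proof of Theorem 2.

## V. Conclusions and discussion

An open edge makes the driving rate a marginal perturbation of the directed sandpile. Under side driving the pile has a flow transition at $r_c=\pi/(2d)$. Below it there is a line of critical states with $\tau_t=2-r/r_c$. The linear variation with the rate, observed in Ref. [2] below a finite cutoff, holds here for the asymptotic exponent. There is no conflict with the flow at all rates found in that work, where the lattice has no edge.

The example also shows how far the product formula for independent avalanches can be trusted. By Lemma 1 it bounds the idle probability from above. Its exponent cannot be improved in general, because side driving attains it. Under top driving with large $a$, however, the true mean busy period exceeds the independent value by a power of $L$, although the elementary avalanches have the same distribution away from the bottom.

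For top driving we have not proved that $\theta_-=\theta_+$, and we have not located a sharp transition. Parts (ii) and (iii) of Theorem 2 leave the range $0.3<a\le1$ open. They also refer to different ensembles: the stationary sequence of busy periods in one case, and the pile started from uniform heights in the other. The distribution of the mass of combined avalanches and the effect of dissipative defects are not treated here.
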